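# The Complexity of Bandwidth Paths for Robust Kernel Regression Depends on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse robust kernel regression is a linear program whose constraint matrix depends on the bandwidth of a Gaussian kernel. Giesen, Laue and Wieschollek showed that $O(1/\varepsilon)$ solves suffice to track its solution along the bandwidth with error $\varepsilon$. We ask whether this problem really needs that many, and find that the answer depends on the dimension of the inputs. For inputs on a line we give an algorithm that computes a path with $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ pieces, certified by the duality gap at every bandwidth. The bound is independent of the number of data points and of the condition number of the kernel matrix, and it is optimal up to the logarithm. In dimension $p$ the complexity can be as large as $\varepsilon^{-1+O(p^{-1/3})}$, and polylogarithmic dimension already forces $1/\varepsilon$ up to logarithmic factors. The lower bounds hold for every method that forms linear combinations of stored vectors.

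## 1. Introduction

Sparse robust kernel regression is the parameterized optimization problem

$$\min_{\beta\in\mathbb R^n}\; P_t(\beta)=\frac1n\|y-K_t\beta\|_1+\lambda\|\beta\|_1. \tag{1}$$

Here $x_1,\dots,x_n\in\mathbb R^p$ are inputs, $y\in\mathbb R^n$ holds their labels, and $K_t$ is the matrix of the Gaussian kernel

$$k_t(x,z)=\exp(-t\|x-z\|_2^2)$$

on the inputs. A vector $\beta$ represents the regression function $f=\sum_j\beta_jk_t(x_j,\cdot)$. The test error of $f$ can vary erratically with the bandwidth parameter $t$, so one would like a nearly optimal $\beta$ for every $t$ in an interval.

Giesen, Laue & Wieschollek (2014) obtain such a path, with error $\varepsilon$, from $O(1/\varepsilon)$ optimal primal-dual pairs. They call this rate optimal on the strength of a lower bound for a broad class of parameterized problems (Giesen et al., 2010). A lower bound for the class does not settle the complexity of any particular member. We therefore ask how complex the bandwidth path of Problem (1) itself is.

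The usual routes to a faster rate are closed. The objective is neither smooth nor strongly convex in $\beta$, and it is not concave in $t$. Since $t$ moves the constraint matrix of a linear program, the optimal value can have both convex and concave kinks.

**Related work and contributions.** Paths of complexity $O(1/\sqrt\varepsilon)$ are known for concavely parameterized problems (Giesen et al., 2012) and for the regularization parameter of the LASSO (Mairal & Yu, 2012). Further rates are known under smoothness or uniform convexity assumptions (Ndiaye et al., 2019; Liu & Grigas, 2023). None of these results applies to Problem (1). Wang et al. (2007) follow the exact bandwidth path of the kernelized LASSO, and Blechschmidt et al. (2015) extend approximate tracking to several parameters. For linear programs with a parameter in the matrix, Derval et al. (2024) combine solutions that are affine in the parameter with adaptive refinement, and Boveroux et al. (2026) show that optimizing over the parameter is NP-hard. We know of no published bound below $O(1/\varepsilon)$ for Problem (1), and of no published lower bound specific to it.

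We prove the following bounds on the worst-case path complexity. They are stated for $t\in[1,2]$, a fixed $\lambda\le1/8$, labels in $[-1,1]$, and arbitrarily many inputs of diameter at most $1$.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $p=1$ | $\Omega(\varepsilon^{-1/2})$, Theorem 3 | $O(\varepsilon^{-1/2}\log(1/\varepsilon))$, Theorem 2 |
| large fixed $p$ | $\Omega(\varepsilon^{-1+O(p^{-1/3})})$, Theorem 4 | $O(1/\varepsilon)$, known |
| $p\ge\log^3(1/\varepsilon)$ | $\Omega(\varepsilon^{-1}\log^{-9}(1/\varepsilon))$, Theorem 4 | $O(1/\varepsilon)$, known |

So the known exponent is the right one if the dimension is unrestricted. It can be halved on the line, which is the setting of the regression experiment of Giesen et al. (2014).

The line is special because the minors of its Gaussian kernel matrices, however small, change slowly relative to their own size. To exploit this we use two classical tools. One is the sign-preserving decomposition of Rockafellar (1969), which also underlies circuit imbalance measures (Ekbatani et al., 2021). The other is the Harish-Chandra–Itzykson–Zuber formula, which Gross & Richards (1989) applied to total positivity and Yarotsky (2013) to Gaussian interpolation.

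## 2. Duality and approximate solution paths

In this section we isolate a property of the matrices $K_t$ that guarantees short paths.

**Normalization.** We assume $|y_i|\le1$, $0<\lambda\le1$ and $0<\varepsilon\le1/2$, and we write

$$Q=\frac1{\lambda\varepsilon}.$$

The objective of Giesen et al. (2014) is $n$ times ours, with $\lambda$ and $\varepsilon$ scaled accordingly. Multiplying the inputs by $\sqrt T$ turns the interval $[T,2T]$ into $[1,2]$, so we work on $[1,2]$. There all entries of $K_t$ and of its derivatives $K_t'$ and $K_t''$ have absolute value at most $1$. Sections 2 and 3 use only this fact and the symmetry of $K_t$.

Absolute values and inequalities of vectors are meant entrywise. We write $\operatorname{box}(a,b)$ for the set of vectors that lie between $a$ and $b$ in every entry.

**Duality gap.** The dual of Problem (1) is

$$\max_{u\in\mathbb R^n}\;y^Tu\qquad\text{s.t.}\quad\|u\|_\infty\le1/n,\quad\|K_tu\|_\infty\le\lambda.$$

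Let $\gamma_c(a,b)=c|a|-ab$. For arbitrary $\beta$ and $u$, with $r=y-K_t\beta$ and $g=K_tu$, we have

$$P_t(\beta)-y^Tu=\sum_i\gamma_{1/n}(r_i,u_i)+\sum_j\gamma_\lambda(\beta_j,g_j). \tag{2}$$

If $u$ is feasible, then every term is nonnegative. For each $t$ fix any optimal pair $(\beta_t,u_t)$, with associated vectors $r_t$ and $g_t$. By strong duality, all terms of (2) vanish at this pair. Moreover $\|u_t\|_1\le1$, and $\|\beta_t\|_1\le1/\lambda$ because $P_t(0)\le1$.

**The area between two solutions.** Let $(a_0,b_0)$ and $(a_1,b_1)$ be zeros of $\gamma_c$ with $|b_0|,|b_1|\le c$, and consider the axis-parallel rectangle that they span. The values of $\gamma_c$ at the other two corners are nonnegative and add up to $(a_1-a_0)(b_1-b_0)$. Since $\gamma_c$ is convex in each argument,

$$0\le\gamma_c\le(a_1-a_0)(b_1-b_0)\quad\text{on the whole rectangle.} \tag{3}$$

The optimal pairs at $s<t$ span $2n$ such rectangles, one for each term of (2). Their total area is

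$$\begin{aligned}A(s,t)&=(r_t-r_s)^T(u_t-u_s)+(\beta_t-\beta_s)^T(g_t-g_s)\\&=u_s^T(K_t-K_s)\beta_t-u_t^T(K_t-K_s)\beta_s\;\le\;\frac{2(t-s)}\lambda.\end{aligned} \tag{4}$$

**Approximate solution path.** A vector $\beta$ is *$\varepsilon$-optimal at $t$* if $P_t(\beta)\le P_t(\beta_t)+\varepsilon$. An *$\varepsilon$-approximate path* assigns such a vector $\beta(t)$ to every $t\in[1,2]$. It is *certified* if it comes with dual feasible vectors $u(t)$ for which the gap (2) is at most $\varepsilon$. It has *complexity* $k$ if it consists of $k$ polynomial pieces of degree at most two. Our lower bounds will hold for a much more liberal measure.

Keeping $\beta_s$ on $[s,s+h]$, together with the feasible vector $u_s/(1+h/\lambda)$, gives a gap of at most $2h/\lambda$. This is the known bound $O(Q)$.

Constant pieces cannot give a better rate. Take the inputs $0$ and $1$, both with label $1$, and $\lambda\le1/4$. Both entries of $u_t$ equal $\lambda/(1+e^{-t})$, so (2) shows that every $\varepsilon$-optimal vector has loss at most $2\varepsilon$. A fixed vector with mean entry $b$ has loss at least $|1-(1+e^{-t})b|$. It can therefore serve only an interval of length $O(\varepsilon)$.

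**Compensators.** Let $\kappa\ge1$ and $\eta\ge0$. A vector $w$ is a *$(\kappa,\eta)$-compensator* of $v$ at $t$ if

$$|w|\le\kappa|v|\qquad\text{and}\qquad|K_tw+K_t'v|\le\kappa|K_tv|+\eta\|v\|_1. \tag{5}$$

In words, if $v$ moves with velocity $w$ while $t$ increases, then every entry of $v$ and of $K_tv$ changes at a relative rate of at most $\kappa$, up to a small additive error.

**Theorem 1.** *Suppose that every $v\in\mathbb R^n$ has a $(\kappa,1/Q)$-compensator at every $t\in[1,2]$. Then Problem (1) has a certified $\varepsilon$-approximate path of complexity $O(\sqrt{\kappa Q\log Q})$. The implied constant is absolute.*

The proof needs two lemmas. In both we assume that $(\kappa,\eta)$-compensators always exist. The first joins two optimal pairs by arcs whose gap is essentially the area between them.

**Lemma 1.** *Let $[s,s+h]\subseteq[1,2]$ with $\kappa h\le1$, and put $\rho=3\kappa h^2+\eta h$. On this interval there are a quadratic primal curve and a quadratic feasible dual curve whose gap is at most $A(s,s+h)+5\rho/\lambda$.*

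*Proof.* Take any $z_0,z_1$ of $\ell_1$-norm at most $B$. Let $w$ be a compensator of $v=z_1-z_0$ at $s$, and for $\theta\in[0,1]$ define

$$z_\theta=z_0+\theta v-\theta(1-\theta)hw,\qquad f_\theta=K_{s+\theta h}z_\theta. \tag{6}$$

We have $h|w|\le|v|$ and $\theta\pm\theta(1-\theta)\in[0,1]$. Hence $z_\theta\in\operatorname{box}(z_0,z_1)$, and in particular $\|z_\theta\|_1\le2B$.

We claim that $f_\theta$ is within $\ell_\infty$-distance $\rho B$ of $\operatorname{box}(f_0,f_1)$. Write $K_{s+\theta h}=K_s+\theta hK_s'+R_\theta$, where the entries of $R_\theta$ are bounded by $h^2/2$. Expanding (6) gives

$$f_\theta=f_0+\theta(f_1-f_0)-\theta(1-\theta)h\,(K_sw+K_s'v)+E,$$

where

$$E=R_\theta z_\theta-\theta R_1z_1-\theta^2(1-\theta)h^2K_s'w,\qquad\|E\|_\infty\le2\kappa h^2B.$$

Since $f_1-f_0-K_sv=(K_{s+h}-K_s)z_1$, Condition (5) yields

$$|K_sw+K_s'v|\le\kappa|f_1-f_0|+(\kappa h+2\eta)B.$$

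Split $K_sw+K_s'v$ into two parts that are bounded by these two summands. The first part keeps $f_\theta$ in the box, by the argument used for $z_\theta$. The second moves it by at most $h(\kappa h+2\eta)B/4$. Adding $\|E\|_\infty$ proves the claim.

Apply this construction to $\beta_s,\beta_{s+h}$ with $B=1/\lambda$, and to $u_s,u_{s+h}$ with $B=1$. Insert the resulting $\beta$ and $u$ into (2). Moving $r$ into $\operatorname{box}(r_s,r_{s+h})$ changes the first sum by at most $2\rho/\lambda$. Moving $g$ into $\operatorname{box}(g_s,g_{s+h})$ changes the second sum by at most $2\rho/\lambda$. After these moves, (3) bounds the total by $A(s,s+h)$.

Finally, $\|u\|_\infty\le1/n$ and $\|g\|_\infty\le\lambda+\rho$. Dividing $u$ by $1+\rho/\lambda$ makes it feasible and changes $y^Tu$ by at most $\rho/\lambda$. □

By (4), the area is at most of order $h$. The second lemma implies that on average it is nearly of order $h^2$. Put $\bar A(s,t)=A(s,t)/(t-s)$.

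**Lemma 2.** *For $1\le s<m<t\le2$ and $h=t-s$,*

$$\bar A(s,m)+\bar A(m,t)\le\bar A(s,t)+\frac{30\kappa h+8\eta}\lambda.$$

*Proof.* Write $K=K_s$ and $K'=K_s'$. For any vectors $\mu$ and $v$, and a compensator $w$ of $v$, we have $\mu^TK'v=\mu^T(Kw+K'v)-(K\mu)^Tw$. Therefore

$$|\mu^TK'v|\le\kappa\big(|\mu|^T|Kv|+|K\mu|^T|v|\big)+\eta\|\mu\|_1\|v\|_1. \tag{7}$$

Let $\mu_1=u_m-u_s$, $\mu_2=u_t-u_m$, $v_1=\beta_m-\beta_s$ and $v_2=\beta_t-\beta_m$. Express the three values of $\bar A$ by (4), and replace each difference quotient of the kernel matrix by $K'$. Each value changes by at most $2h/\lambda$. Collecting terms gives

$$\bar A(s,m)+\bar A(m,t)-\bar A(s,t)\le\mu_1^TK'v_2-\mu_2^TK'v_1+6h/\lambda.$$

Now fix a term of (2). The three optimal pairs give three points in the plane of its arguments. By (3), these points form a chain in the coordinatewise order. Hence any horizontal distance among them times any vertical distance is at most the area spanned by the two extreme points. Summing over all terms, we obtain

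$$|\mu_1|^T|r_t-r_m|+|g_m-g_s|^T|v_2|\le A(s,m)+A(m,t)+A(s,t)\le4h/\lambda.$$

Furthermore,

$$|Kv_2|\le|r_t-r_m|+2h/\lambda,\qquad|K\mu_1|\le|g_m-g_s|+2h.$$

As $\|\mu_1\|_1\le2$ and $\|v_2\|_1\le2/\lambda$, Inequality (7) gives $|\mu_1^TK'v_2|\le(12\kappa h+4\eta)/\lambda$. The same argument bounds $|\mu_2^TK'v_1|$. □

*Proof of Theorem 1.* If $\kappa>Q$, then the path with $O(Q)$ constant pieces suffices. So let $\kappa\le Q$ and $\eta=1/Q$.

Let $h_0$ be the largest power of two that does not exceed $1/(20\sqrt{\kappa Q})$. Cut $[1,2]$ into intervals of length $h_0$, and keep halving every interval whose area exceeds $\varepsilon/2$. For $h\le h_0$ we have $\kappa h\le1$ and

$$5\rho/\lambda=(15\kappa Qh^2+5h)\,\varepsilon\le\varepsilon/2.$$

Thus Lemma 1 gives a certified piece on each final interval.

It remains to count the halvings. By (4), an interval of length $2^{-\ell}$ is halved only if $2^\ell<4Q$. Let $\Sigma_\ell$ be the sum of $\bar A$ over all $2^\ell$ dyadic intervals of this length. Then $\Sigma_0\le2/\lambda$. As long as $2^\ell<4Q$, Lemma 2 gives

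$$\Sigma_{\ell+1}\le\Sigma_\ell+(30\kappa+32)/\lambda.$$

So $\Sigma_\ell=O(\kappa\lambda^{-1}\log Q)$ on all these levels. A halved interval contributes more than $2^{\ell}\varepsilon/2$ to $\Sigma_\ell$, and all contributions are nonnegative. The number of halvings is therefore at most

$$\sum_{\ell\ge0}\min\big\{2^\ell,\;O(2^{-\ell}\kappa Q\log Q)\big\}=O\big(\sqrt{\kappa Q\log Q}\big).$$

The initial number of intervals, $1/h_0$, satisfies the same bound. □

## 3. Approximate path tracking algorithm

For $\kappa\le Q$ the proof amounts to the following procedure.

1. Compute an optimal primal-dual pair at each point of the grid with spacing $h_0$.
2. While two neighboring points $s<t$ have $A(s,t)>\varepsilon/2$, compute an optimal pair at their midpoint.
3. For all neighbors $s<t$, compute compensators of $\beta_t-\beta_s$ and $u_t-u_s$ at $s$. Output the arcs (6), with the dual arc divided by $1+\rho/\lambda$.

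The test in Step 2 takes two inner products. By (5), finding a compensator is a linear feasibility problem with $n$ variables and $4n$ inequalities. A path of complexity $k$ thus costs $3k+1$ linear programs, which we assume are solved exactly. The optimal pairs need not be unique or depend continuously on $t$.

**Other losses.** The argument also works if $|r_i|$ is replaced by any nonnegative convex $1$-Lipschitz loss $\ell_i(r_i)$ with $\ell_i(y_i)\le1$. The role of $\gamma_{1/n}(r,u)$ is then played by the Fenchel–Young gap $(\ell_i(r)+\ell_i^*(nu))/n-ru$, which satisfies (3) for the same reason. Rescaling $u$ still costs at most $\rho/\lambda$, because the dual objective is concave, nonnegative at $0$, and at most $1$ on the feasible set. This covers the quantile, hinge and insensitive losses, in models without an offset.

## 4. Application: Inputs on a Line

We now verify the hypothesis of Theorem 1 for $p=1$. We use the formula of Harish-Chandra (1957) and Itzykson & Zuber (1980) in the following form. For $a,b\in\mathbb R^m$ and $\tau>0$,

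$$\det\big(e^{-\tau(a_i-b_j)^2}\big)=\frac{(2\tau)^{\binom m2}\Delta(a)\Delta(b)}{1!\,2!\cdots(m-1)!}\int e^{-\tau\sum_{i,j}|U_{ij}|^2(a_i-b_j)^2}\,dU. \tag{8}$$

Here $\Delta(a)=\prod_{i<j}(a_j-a_i)$, and $dU$ is the Haar probability measure on the unitary $m\times m$ matrices. If all points lie in an interval of length $D$, then the sum in the exponent lies in $[0,mD^2]$. The logarithmic derivative of the integral with respect to $\tau$ then lies in $[-mD^2,0]$.

**Lemma 3.** *Let the inputs lie in an interval of length $D\ge1$, let $0<\eta<1$, and put $m_0=\lceil\max\{500D^2,\log_2(1/\eta)\}\rceil$. Then every vector has a $(2m_0D^2,\eta)$-compensator at every $t\in[1,2]$.*

*Proof.* Fix $t$ and $v\neq0$. Consider all $z$ such that every entry of $(z,K_tz)$ is zero or has the sign of the corresponding entry of $(v,K_tv)$. They form a pointed polyhedral cone that contains $v$. Write $v=\sum_lv^l$ with each $v^l$ on an extreme ray. No cancellation occurs, so

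$$|v|=\sum_l|v^l|,\qquad|K_tv|=\sum_l|K_tv^l|.$$

Compensators of the $v^l$ therefore add up to a compensator of $v$, and we may assume that $v$ itself lies on an extreme ray.

Let $S$ be the support of $v$, with $|S|=m+1$. The constraints that are tight at an extreme ray determine it. Hence there is a set $I$ of $m$ rows such that the submatrix $K_t[I,S]$ has rank $m$ and its null space is spanned by $v_S$. The inputs indexed by $I$ are distinct.

*Case $m<m_0$.* If two inputs indexed by $S$ coincide, then $v$ is a multiple of the difference of the corresponding unit vectors. In that case $K_t'v=0$, and $w=0$ is a compensator. Otherwise write $S=\{j_0,\dots,j_m\}$ and define a vector supported on $S$ by

$$v_{j_l}(\tau)=c\,(-1)^l\,\tau^{-\binom m2}\det K_\tau[I,S\setminus\{j_l\}].$$

By Cramer's rule we can choose $c$ such that $v(t)=v$. By Laplace expansion, the $i$-th entry of $K_\tau v(\tau)$ vanishes identically if $x_i$ is one of the inputs indexed by $I$. Otherwise it equals

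$$\pm c\,\tau^{-\binom m2}\det K_\tau[I\cup\{i\},S].$$

By (8), the nonzero entries of $v(\tau)$ have logarithmic derivatives of absolute value at most $mD^2$. For the nonzero entries of $K_\tau v(\tau)$ the corresponding bound is $m/\tau+(m+1)D^2$. At $\tau=t$ both bounds are at most $2m_0D^2$. So $w=v'(t)$ satisfies (5), even without the additive term.

*Case $m\ge m_0$.* We show that $w=0$ works. The function $F(x)=\sum_jv_jk_t(x_j,x)$ has $m$ distinct zeros in the interval, and by Rolle's theorem $F''$ has at least $m-2$. Write $e^{-tx^2}=\mathbb E\cos(\xi x)$, where $\xi$ is a centered Gaussian of variance $2t\le4$. Then

$$|F^{(m)}|\le\|v\|_1\,\mathbb E|\xi|^m\le\|v\|_1\,2^m\sqrt{(2m-1)!!}\le\|v\|_1(4m)^{m/2}.$$

Apply the error formula for polynomial interpolation at the zeros of $F$ and of $F''$. On the interval this gives

$$\max\{|F|,|F''|\}\le\frac{m^2D^m(4m)^{m/2}}{m!}\|v\|_1\le m^2\Big(\frac{2eD}{\sqrt m}\Big)^m\|v\|_1.$$

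Since $m\ge m_0$, the factor in front of $\|v\|_1$ is at most $m^24^{-m}\le2^{-m}\le\eta$. Direct differentiation shows that

$$(K_t'v)_i=-\frac{F''(x_i)+2tF(x_i)}{4t^2},$$

and so $|K_t'v|\le\eta\|v\|_1$. □

**Theorem 2.** *If the inputs lie in an interval of length $D\ge1$, then Problem (1) has a certified $\varepsilon$-approximate path on $[1,2]$ of complexity*

$$O\Big(\frac{D^2}{\sqrt{\lambda\varepsilon}}\log\frac1{\lambda\varepsilon}\Big).$$

*The implied constant is absolute, and the same bound holds for the number of linear programs needed to compute the path.*

*Proof.* Lemma 3 with $\eta=1/Q$ gives $\kappa=O(D^4\log Q)$. Apply Theorem 1 and Section 3. □

A general range $[t_{\min},t_{\max}]$ can be covered by intervals $[T,2T]$. After rescaling and summing, the factor $D^2$ becomes $1+t_{\max}D^2+\log(t_{\max}/t_{\min})$.

## 5. Lower Bounds

The *rank* of a path is the dimension of the linear span of its values. A path with $k$ polynomial pieces of degree $q$ has rank at most $(q+1)k$. More generally, suppose that a method stores $k$ vectors and returns linear combinations of them, with coefficients that depend on $t$ in any way. Then its path has rank at most $k$. We bound the rank from below by forcing nearly optimal solutions to keep changing their support.

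### 5.1. Forcing the support

A *scheme with $N$ stages and slack $\sigma\in(0,1]$* consists of *anchors* $x_i$ and disjoint finite sets $Z_1,\dots,Z_N$ of further points. All these points are called *sites*. The anchors carry labels $y_i\in[1/2,1]$ and positive rational masses $\pi_i$ that sum to $1$. For each stage $l$ there must be a parameter $t_l\in[1,2]$ and vectors $\beta^l,u^l$ such that

1. $\beta^l\ge0$ is supported on $Z_l$, and $\sum_z\beta^l_zk_{t_l}(x_i,z)=y_i$ for every anchor,
2. $|u_i^l|\le\pi_i/2$ for every anchor, and
3. the function $g_l=\sum_iu_i^lk_{t_l}(x_i,\cdot)$ equals $\lambda$ on $Z_l$, and $|g_l|\le(1-\sigma)\lambda$ at all other sites.

**Lemma 4.** *Given a scheme and $\varepsilon\le\lambda\sigma/20$, there is a data set on its sites with the following properties. Every $\varepsilon$-optimal vector at $t_l$ has $\ell_1$-mass at most $2\varepsilon/(\lambda\sigma)$ outside $Z_l$, and its residuals at the anchors satisfy $\sum_i\pi_i|r_i|\le4\varepsilon$. Every $\varepsilon$-approximate path has rank at least $N$.*

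*Proof.* Include each point of $\bigcup_lZ_l$ once, with label $0$. Repeat the anchors in proportion to their masses until the other points form at most a fraction $\lambda\varepsilon/7$ of the data. Let

$$\tilde P_t(\beta)=\sum_i\pi_i|r_i|+\lambda\|\beta\|_1,$$

where the sum runs over the anchors. On the ball $\|\beta\|_1\le2/\lambda$ all residuals are bounded by $3/\lambda$, so $|P_t-\tilde P_t|<\varepsilon/2$ there.

This ball contains all $\varepsilon$-optimal vectors. It also contains $\beta^l$, since Conditions 1–3 give

$$\tilde P_{t_l}(\beta^l)=\lambda\|\beta^l\|_1=y^Tu^l\le1/2.$$

Let $\beta$ be $\varepsilon$-optimal at $t_l$, and let $\beta_{\rm out}$ be its part outside $Z_l$. Expanding the gap as in (2), we get

$$2\varepsilon\ge\tilde P_{t_l}(\beta)-y^Tu^l\ge\frac12\sum_i\pi_i|r_i|+\lambda\sigma\|\beta_{\rm out}\|_1.$$

This proves the first assertion. In particular, $\|\beta_{\rm out}\|_1\le1/10$. Some anchor has residual at most $1/5$ in absolute value, which forces $\|\beta\|_1\ge3/10$.

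Thus, on any $\varepsilon$-approximate path, the mass of $\beta(t_l)$ on $Z_l$ exceeds its mass elsewhere by at least $1/10$. The sets $Z_l$ are disjoint, so

$$\Big\|\sum_lc_l\beta(t_l)\Big\|_1\ge\frac1{10}\sum_l|c_l|$$

for all real $c_l$. The vectors $\beta(t_l)$ are therefore linearly independent. □

Repeated inputs are not essential here, because the bound on $|P_t-\tilde P_t|$ survives a small perturbation of the copies.

### 5.2. The line

**Theorem 3.** *There is an absolute constant $c_1>0$ such that for all $\lambda\le1/4$ and all $\varepsilon$, some data set in $[-1/4,1/4]$ forces every $\varepsilon$-approximate path to have rank at least $\lfloor c_1\sqrt{\lambda/\varepsilon}\rfloor$.*

*Proof.* Take the anchors $x_\pm=\pm1/4$, each of mass $1/2$, with labels $y_+=1$ and $y_-=e^{-1/8}$. For $l=1,\dots,N$ put

$$z_l=\frac{1+l/N}{16},\qquad Z_l=\{z_l\},\qquad t_l=\frac1{8z_l},\qquad u^l_\pm=\frac{\lambda(1\pm4z_l)}{2k_{t_l}(x_\pm,z_l)}.$$

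Condition 1 holds because $k_{t_l}(x_-,z_l)/k_{t_l}(x_+,z_l)=e^{-t_lz_l}=e^{-1/8}$. Condition 2 holds because $0<u^l_\pm\le\frac34e^{9/32}\lambda\le1/4$.

For Condition 3, note that $g_l(z_l)=\lambda$ and $g_l'(z_l)=0$. Up to an additive constant,

$$\ln g_l(z)=-t_lz^2+\ln\big(u^l_+e^{t_lz/2}+u^l_-e^{-t_lz/2}\big).$$

The second derivative of this function is at most $-2t_l+t_l^2/4\le-7/4$. Hence $0<g_l(z)\le\lambda e^{-7(z-z_l)^2/8}$. All other sites are at distance at least $1/(16N)$ from $z_l$, so the slack is $\Omega(N^{-2})$. Now apply Lemma 4. □

### 5.3. Higher dimensions

On the line the slack is quadratic in the spacing of the $t_l$. In higher dimensions we can make it almost linear. For this we need bounded vectors whose inner products reveal the order of the stages with a large margin.

**Lemma 5.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $d$ and all $N$, with $\vartheta=Cd^{-1/3}$. There are $a_1,\dots,a_N\in[0,1]^d$ and $b_1,\dots,b_N\in[-1,1]^d$ such that*

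$$\operatorname{sign}(l-j)\,a_j^Tb_l\ge\frac1{2000}\max\Big\{N^{-\vartheta},\frac{|l-j|}N\Big\}\qquad\text{for all }j\ne l.$$

The first step of the proof is a form of the known $O(\log^3M)$ bound on the approximate rank of the $M\times M$ triangular matrix (see Alon et al., 2013). The second step reuses the same coordinates at every scale. Its correction term comes from the group law of the Heisenberg group, and was suggested by the fractal vertical curves of Antonelli & Young (2024).

*Proof. One digit.* Let $M\ge100$ be an integer. For every integer $m$,

$$\operatorname{sign}m=\frac1\pi\int_0^\pi\cot(\omega/2)\sin(m\omega)\,d\omega.$$

Indeed, the integrands for $m+1$ and $m$ differ by $\cos((m+1)\omega)+\cos(m\omega)$.

For $|m|<M$, the range $\omega\le1/(10M)$ contributes at most $1/10$. On the remaining range, the measure $\pi^{-1}\cot(\omega/2)\,d\omega$ has a mass $W$ with $1\le W=O(\log M)$. Draw $q=\lceil200W^2\ln(2M)\rceil$ frequencies independently from the normalized measure. By Hoeffding's inequality and a union bound, some outcome $\omega_1,\dots,\omega_q$ satisfies

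$$\Big|\frac Wq\sum_{i=1}^q\sin(m\omega_i)-\operatorname{sign}m\Big|\le\frac15\qquad\text{for all }|m|<M.$$

Let $\phi(m)=(\cos m\omega_i,\sin m\omega_i)_{i\le q}\in\mathbb R^{2q}$. Let $[\cdot,\cdot]$ be the alternating bilinear form on $\mathbb R^{2q}$ given by $W/q$ times the sum of the $2\times2$ determinants in the $q$ coordinate planes. Then $[\phi(m),\phi(m')]$ is within $1/5$ of $\operatorname{sign}(m'-m)$ for all $m,m'\in\{0,\dots,M-1\}$.

*Many digits.* We may assume $N\ge2$. Choose $L$ with $M^{L-1}<N\le M^L$. Let $j_0,\dots,j_{L-1}$ be the base-$M$ digits of $j-1$, the most significant first. Define

$$\xi_i(j)=10^{-i}\phi(j_i),\qquad\Gamma(j)=\sum_i\xi_i(j),\qquad H(j)=\sum_{i<i'}[\xi_i(j),\xi_{i'}(j)],$$

and

$$G(j,l)=[\Gamma(j),\Gamma(l)]+H(j)-H(l).$$

Suppose that the digits for $j$ and $l$ first differ at position $i$. Since the form is alternating, all terms of $G(j,l)$ that involve an earlier position cancel. The leading term is $100^{-i}[\phi(j_i),\phi(l_i)]$. The remaining terms are multiples of numbers $[\phi(m),\phi(m')]$, and the absolute values of their coefficients sum to at most

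$$2\big((10/9)^2-1\big)100^{-i}=\tfrac{38}{81}\,100^{-i}.$$

Consequently,

$$\operatorname{sign}(l-j)\,G(j,l)\ge\Big(\frac45-\frac65\cdot\frac{38}{81}\Big)100^{-i}\ge\frac{100^{-i}}5.$$

From $M^i<N$ we get $100^{-i}\ge N^{-\ln100/\ln M}$. From $|l-j|/N\le\min\{1,M^{1-i}\}$ we get $100^{-i}\ge|l-j|/(100N)$.

Finally, $G(j,l)$ is the inner product of $(\Gamma(j),H(j),1)$ with a vector that depends only on $l$, and both vectors have entries in $[-2,2]$. Halve both, and split the first into its positive and negative parts. This represents $G/4$ in the required form in dimension $4q+4=O(\log^3M)$. For large $d$ we can choose $M$ with $\ln M=\Omega(d^{1/3})$ and $4q+4\le d$, and pad the vectors with zeros. □

**Theorem 4.** *There are absolute constants $c_2,C_2,p_0>0$ such that for all $p\ge p_0$, all $\lambda\le1/8$ and all $\varepsilon$, some data set of diameter at most $1$ in $\mathbb R^p$ forces every $\varepsilon$-approximate path to have rank at least*

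$$N=\Big\lfloor\Big(\frac{c_2\lambda}{p^3\varepsilon}\Big)^{1/(1+C_2p^{-1/3})}\Big\rfloor.$$

*Proof.* We build a scheme in which stage $j$ has two centers that together fit the anchors exactly at $t_j$. As $t$ moves away from $t_j$, their fit drifts in the direction $a_j$.

Let $d=\lfloor p/2\rfloor-1$, and take $a_j,b_l,\vartheta$ from Lemma 5. Let $c>0$ be a sufficiently small absolute constant, and put

$$\zeta=c/d,\qquad t_j=1+\zeta j/N.$$

*Anchors.* Choose orthonormal vectors $e_0$, $e_*$ and $e_{i,s}$ for $1\le i\le d$ and $s=\pm1$. The anchors are $x_{0,s}=se_0/2$, each of mass $1/4$, and $x_{i,s}=e_{i,s}/2$, each of mass $1/(4d)$. All their labels are $1$.

*Centers.* For $0\le\alpha\le1/2$ let

$$\psi(\alpha,\delta)=\frac{(1+\alpha)^{1+\delta}+(1-\alpha)^{1+\delta}}2,\qquad\chi(\alpha)=\partial_\delta\psi(\alpha,0).$$

We have $\chi(0)=\chi'(0)=0$ and $\chi''(\alpha)=1/(1-\alpha^2)$, so $\chi(\alpha)\ge\alpha^2/2$. Define $\alpha_{ji}$ by $\chi(\alpha_{ji})=\zeta a_{ji}$, and set $\alpha_{j0}=0$. Then $\alpha_{ji}^2\le2\zeta$. Taylor's theorem and the bound $|\ln(1\pm\alpha)|\le2\alpha$ give

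$$|\psi(\alpha_{ji},\delta)-1-\zeta a_{ji}\delta|\le9\zeta\delta^2\qquad(1\le i\le d,\ |\delta|\le1). \tag{9}$$

Let $Z_j$ consist of the two points

$$z_{j,s'}=\frac1{t_j}\sum_{i=1}^d\sum_{s=\pm1}\ln(1+ss'\alpha_{ji})\,e_{i,s}+\nu_je_*,\qquad s'=\pm1.$$

The first summand has squared norm at most $16c$, and this norm does not depend on $s'$. Choose $\nu_j$ such that $\|z_{j,s'}\|_2^2=17c$. Then $|\nu_j|\ge\sqrt c$, and the sign of $\nu_j$ is arbitrary. All sites lie in the ball of radius $1/2$. With $R=1/4+17c$ we have

$$k_t(x_{i,s},z_{j,s'})=e^{-tR}(1+ss'\alpha_{ji})^{t/t_j}\qquad(0\le i\le d). \tag{10}$$

*Conditions 1 and 2.* By (10), the coefficient $e^{t_lR}/2$ on both points of $Z_l$ fits all anchors at $t_l$. As the dual vector take

$$u^l_{i,s}=\frac\lambda2e^{t_lR}w_i,\qquad w_i=-\zeta b_{li}\ \ (i\ge1),\qquad w_0=1-\sum_{i\ge1}w_i.$$

Note that $\sum_{i\ge1}|w_i|\le c$. For small $c$ we get $|u^l_{0,s}|\le\lambda\le1/8$, and $|u^l_{i,s}|\le\lambda\zeta\le1/(8d)$ for $i\ge1$.

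*Condition 3 at the anchors.* Uniformly in $d$ and $N$,

$$\frac{g_l(x_{0,s})}\lambda=\frac{e^{1/4}(1+e^{-1})}2+O(c),\qquad\frac{g_l(x_{i,s})}\lambda=e^{-1/4}+O(c)\quad(i\ge1).$$

For small $c$ both ratios lie in $[0,0.9]$.

*Condition 3 at the centers.* Put $\delta=t_l/t_j-1$. By (10) and (9),

$$\frac{g_l(z_{j,s'})}\lambda=\sum_{i=0}^dw_i\,\psi(\alpha_{ji},\delta)=1-\zeta^2\delta\,(a_j^Tb_l+E),$$

where $|E|\le9d|\delta|\le9c|l-j|/N$. For $j=l$ the value is $1$.

For $j\ne l$ and $c\le1/36000$, Lemma 5 gives $|E|\le|a_j^Tb_l|/2$. Moreover, $\delta$ has the same sign as $a_j^Tb_l$, and $\zeta/(2N)\le|\delta|\le\zeta$. Hence

$$\frac{\zeta^3}{8000\,N^{1+\vartheta}}\le1-\frac{g_l(z_{j,s'})}\lambda\le2d\zeta^3<1.$$

We have obtained a scheme with slack $\sigma=\Omega(p^{-3}N^{-1-\vartheta})$, where $\vartheta=O(p^{-1/3})$. For suitable $c_2$ and $C_2$, the stated $N$ satisfies $\varepsilon\le\lambda\sigma/20$, and Lemma 4 applies. □

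For fixed $\lambda$ and $p=\lceil\log^3(1/\varepsilon)\rceil$, the exponent in Theorem 4 costs only a constant factor. This gives the bound $\Omega(\varepsilon^{-1}\log^{-9}(1/\varepsilon))$.

**Test error.** Giesen et al. (2014) observed many local minima of the test error along the bandwidth path. In the construction above, the test error can be made to follow any pattern. The large rank thus reflects different predictors, and not merely different coefficient vectors for the same predictor.

**Corollary 1.** *The constant $c_2$ in Theorem 4 can be chosen such that the following holds with an absolute constant $c_3>0$. For every $J\subseteq\{1,\dots,N\}$, one can choose the data set and one test point such that every $\varepsilon$-optimal vector at $t_l$ has absolute test error at most $1-c_3$ if $l\in J$, and at least $1+c_3$ otherwise.*

*Proof.* Take $\nu_l<0$ exactly for $l\in J$, and use the test point $x_*=e_*/2$ with label $0$. For $z\in Z_l$ we have $k_t(x_*,z)=e^{t\nu_l}k_t(x_{0,1},z)$.

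Let $f$ be the regression function of an $\varepsilon$-optimal vector at $t_l$. Lemma 4 gives $|f(x_{0,1})-1|\le16\varepsilon$ and bounds the mass outside $Z_l$. It follows that

$$f(x_*)=e^{t_l\nu_l}+O\big(\varepsilon/(\lambda\sigma)\big).$$

The error term is $O(c_2)$, while $|\nu_l|\ge\sqrt c$. For small $c_2$ the claim follows with $c_3=\sqrt c/2$. □

## 6. Conclusions

The worst-case exponent of the bandwidth path of sparse robust kernel regression is $1/2$ on the line and tends to $1$ as the dimension grows. On the line, the algorithm of Section 3 attains the optimal exponent with a duality certificate, although the problem has neither smoothness nor strong convexity. In high dimensions, no linear combination of stored vectors improves on the algorithm of Giesen et al. (2014) by more than logarithmic factors in the worst case.

Our results are worst-case bounds for exact solves, and we have not evaluated the algorithm experimentally. A logarithmic factor separates Theorems 2 and 3. The exponent in the plane remains open, as does the question of whether the exponent is below $1$ in every fixed dimension.
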